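# An anomalous Eyring–Kramers law for interburst intervals in facilitation-depression networks with slow depression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the facilitation-depression model of an excitatory network, a burst starts when noise of amplitude $\sigma$ carries the voltage across the stable manifold of a saddle. For smooth systems, the mean waiting time is expected to follow the Eyring–Kramers law $Ce^{V/\sigma^2}$. We show that the threshold-linear firing rate changes this law. Suppose that depression is the slowest process, that the system is excitable, and that the optimal escape path is unique, non-degenerate, converges to the saddle and has a non-negative driving input. Then, as $\sigma\to0$, the quiescent period is asymptotically exponential with mean
$$C\,\sigma^{-2/3-\tau_r/\tau}\,e^{V/\sigma^2},$$
where $\tau$ and $\tau_r$ are the voltage and recovery time constants. The exponent $\tau_r/\tau$ comes from a logarithmically long silence before the burst, which leaves a Gamma-distributed residual depression. The exponent $2/3$ comes from an Airy layer at burst onset. We prove all the hypotheses for sufficiently small depression rates and a sufficiently high burst threshold, under explicit inequalities on the other parameters that their published values satisfy.

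## Introduction

Excitatory neuronal networks alternate between bursts and interburst intervals. Mean-field models of short-term plasticity reproduce this pattern with a few variables and a threshold-linear firing rate [2, 3]. Zonca and Holcman [1] split the interburst interval into a nearly deterministic afterhyperpolarization (AHP) and a quiescent phase, which ends by a noise-induced escape from an attractor. They studied this escape by a formal WKB expansion and asked how the durations depend on the synaptic parameters. Their later work [4, 5] treated planar reductions by simulation and formal asymptotics.

Large deviation theory gives the exponential order of an escape time [6]. For escape through a saddle, the Eyring–Kramers law states that the prefactor is a constant. This was proved for gradient drifts in [7] and for non-reversible drifts with a Gibbs measure in [8]. The non-Gibbsian formula of Bouchet and Reygner [9] was recently proved by Nectoux [10] for smooth elliptic double-well systems, and there are hypoelliptic versions [11]. Powers or logarithms of the noise are known to appear when the optimal path, the saddle or the well is degenerate [12, 13, 14]. Weak-noise expansions for piecewise-smooth drifts have been examined heuristically [15].

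These results do not cover the model of [1], because its attractor lies exactly on the kink of the firing rate. When depression outlasts facilitation, any activity long before a burst makes that burst less likely. A smooth system would respond by lowering its rate slightly below the resting value. Here the resting rate is zero, so the network can only stay silent. It must do so for a time close to $\tau_r\log(1/\sigma)$, which has probability of order $\sigma^{\tau_r/\tau}$. The voltage must then cross zero within a window of length $\sigma^{2/3}$. We prove that these two factors multiply the burst rate, although both equilibria are hyperbolic and the optimal path is assumed non-degenerate.

The proof uses several known tools: Freidlin–Wentzell cycles [6], Laplace's method on Wiener space [16], error-function approximations at a saddle [17], and Groeneboom's relation between parabolic drift and Airy functions [18].

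The paper has two main sections. The first states the results and shows that the optimal path leaves the attractor at a finite time. The second computes the duration of the quiescent phase. The appendix contains the large deviation estimates and verifies the hypotheses for weak depression.

## 1 The facilitation-depression model and its escape path

### 1.1 Model description and main results

The mean voltage $h$, the facilitation $x$ and the depression $y$ satisfy
$$\tau\dot h=-h+Jxyh^++\sqrt\tau\,\sigma\dot\omega,\qquad \dot x=\frac{X-x}{\tau_f}+K(1-x)h^+,\qquad \dot y=\frac{1-y}{\tau_r}-Lxyh^+,\tag{1}$$
where $h^\pm=\max(\pm h,0)$. This is the system used in [1] to study the escape. The AHP follows a burst and enters here only through the initial condition. The parameters are positive, with $X<1$ and $JX<1$.

We measure time in units of $\tau$ and set
$$a=\tau/\tau_f,\quad b=\tau/\tau_r,\quad k=\tau K,\quad l=\tau L,\quad \alpha=1-JX,\quad g=Jxy-1 .$$
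Then $Z=(h,x,y)$ stays in $\mathbb R\times[X,1]\times[0,1]$ and solves $dZ=B(Z)dt+\sigma e_1dW$, where
$$B=\big(-h,\;a(X-x),\;b(1-y)\big)+h^+G,\qquad G=\big(Jxy,\;k(1-x),\;-lxy\big).$$
Let $\bar B=B-h^-G$ be the polynomial field that agrees with $B$ for $h\ge0$. The point $A=(0,X,1)$ is exponentially stable. We fix a threshold $H>0$ and define the burst time
$$T=\inf\{t:h_t=H\}.$$

A *path* with control $u$ is a solution of $\dot z=B(z)+ue_1$, and its action is $I=\frac12\int u^2dt$. An *orbit* is a path with $u=0$. An *escape path* tends to $A$ as $t\to-\infty$, stays in $\{h<H\}$, and either ends on $\{h=H\}$ or converges to the saddle $S$ introduced below. Let $V$ be the infimum of the action over escape paths. An escape path of action $V$ is called *optimal*.

We make the following hypotheses.

* **(H0) Slow depression.** $b<\min(a,\alpha)$, that is, $\tau_r>\max\big(\tau_f,\tau/(1-JX)\big)$.
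* **(H1) Excitability.** There is a hyperbolic saddle $S$ in $\{0<h<H\}$ with a two-dimensional stable manifold $\Sigma$. The unstable branch on which $h$ initially increases, called the bursting branch, enters $\{h>H\}$. The other branch converges to $A$ in $\{h<H\}$. Every orbit that remains in $\{h\le H\}$ converges to $A$ or $S$.
* **(H2) Non-degeneracy.** The optimal path $z^*$ is unique up to time shifts and converges to $S$. The second variation $I''$, restricted to the $H^1(\mathbb R)$ variations of $h$ that vanish on $\{h^*=0\}$, has a null space of dimension at most one.
* **(H3) Depolarizing input.** The optimal control satisfies $u^*\ge0$.

In (H2), $x$ and $y$ are determined by $h$, and the action is computed with $\bar B$, so that it is smooth. Lemma 3 gives an explicit sufficient condition for (H3).

**Theorem 1 (duration of the quiescent phase).** *Assume (H0)–(H3). Start (1) at a point whose orbit converges to $A$ in $\{h<H\}$. As $\sigma\to0$,*
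$$\mathbb E\,T=(1+o(1))\;C\,\sigma^{-2/3-\tau_r/\tau}\,e^{V/\sigma^2},$$
*and $T/\mathbb E\,T$ converges in law to a standard exponential variable. The constant $C\in(0,\infty)$ does not depend on the initial point: $\mathbb E\,T\sim1/r_\sigma$, with $r_\sigma$ given by (12).*

Lemma 4 shows that $z^*$ leaves $A$ at a finite time, which we take to be $0$. Fix $x_1>X$ close enough to $X$ that $x>x_1$ at $S$ and along the bursting branch up to $\{h>H\}$, and that $x^*$ meets $x_1$ only once, at a time $t_a$ with $\dot x^*(t_a)>0$. Define the *onset time* of the burst by
$$\vartheta=\sup\{t<T:x_t=x_1\}-t_a .$$

**Theorem 2 (silence before a burst).** *Under the same assumptions, there is $c_*>0$ such that for every $s>0$,*
$$c_*e^{-bs}\,\frac{1-y_{\vartheta-s}}{\sigma^2}$$
*converges in law to the Gamma distribution with shape $\tau_r/\tau$ and scale one. For every $\kappa\in(0,1)$, the total activity $\int h^+dt$ over $[\vartheta-\kappa b^{-1}\log(1/\sigma),\,\vartheta-s]$ is $O(\sigma^{2-\kappa})$ in probability.*

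For comparison, at rest both $1-y$ and the activity per unit time are of order $\sigma$.

**Theorem 3 (a range where the hypotheses hold).** *Assume (H0), $J>1$ and*
$$\frac{\tau}{\tau_f}<\frac{(J-1)^2}{J(1-X)}.\tag{2}$$
*For every sufficiently large $H$ there is $L_0>0$ such that (H1)–(H3) hold for $0<L<L_0$.*

The values $J=4.21$, $X=0.08825$, $\tau=0.05$ s, $\tau_f=0.9$ s and $\tau_r=2.9$ s of [1] satisfy these inequalities. We have not verified (H1)–(H3) at the particular value $L=0.028$ used there.

Below, $c$ and $C$ denote positive constants independent of $\sigma$. In Lemmas 1–3 and in the appendix, $L=0$ is allowed.

### 1.2 Phase-space analysis

The characteristics of the eikonal equation are the solutions of the Hamiltonian system associated with $\mathcal H(z,p)=p\cdot\bar B(z)+p_1^2/2$.

#### 1.2.1 A coordinate across the separatrix

**Lemma 1.** *Assume (H1). Near $S$ there is a smooth function $\varphi$ that vanishes on $\Sigma$, is positive on the bursting branch, and satisfies*
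$$\varphi_h>0,\qquad B\cdot\nabla\varphi=\tfrac12\varphi_h^2\,\varphi.\tag{3}$$
*The local stable manifold of $(S,0)$ for $\mathcal H$ is $\{p=-\varphi\nabla\varphi\}$.*

*Proof.* Let $\lambda_S>0$ be the unstable eigenvalue of $DB(S)$. Let $n$ and $r$ be left and right eigenvectors with $n\cdot r=1$. Taking the residue at $\lambda_S$ of the $(1,1)$ entry of the resolvent gives
$$n_1r_1=\frac{(\lambda_S+a+kh_S)(\lambda_S+b+lx_Sh_S)}{(\lambda_S-\lambda')(\lambda_S-\lambda'')}>0,$$
where $\lambda',\lambda''$ are the stable eigenvalues. Normalize $n_1=\sqrt{2\lambda_S}$. Then $r$ points along the bursting branch.

The stable space of the linearized Hamiltonian system is $p=-nn^{\mathsf T}(z-S)$. The stable manifold is Lagrangian and lies in $\{\mathcal H=0\}$, so it is a graph $p=-\nabla\mathcal W$ with $\mathcal W(S)=0$. It contains $\Sigma\times\{0\}$. Hence $\mathcal W$ and $\nabla\mathcal W$ vanish on $\Sigma$, and $D^2\mathcal W(S)=nn^{\mathsf T}$. Taylor's formula gives $\mathcal W=\varphi^2/2$ with $\nabla\varphi(S)=n$. The equation $\mathcal H=0$ is (3). ∎

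#### 1.2.2 Characteristics with a kink

**Lemma 2.** *Assume (H1), and consider an optimal path converging to $S$. Then $h\ge0$. Let $p_2,p_3$ be the $L^2(\mathbb R)$ solutions of*
$$\dot p_2=(a+kh)p_2+lyhp_3-Jyhu,\qquad \dot p_3=(b+lxh)p_3-Jxhu,\tag{4}$$
*and put $p=(u,p_2,p_3)$ and $w=lxyp_3-k(1-x)p_2$. There is a non-negative measure $\mathfrak m$, supported in $\{h=0\}$, such that*
$$du=(w-gu)\,dt-d\mathfrak m.\tag{5}$$
*For large $t$, we have $p=-\varphi\nabla\varphi$ and $\varphi<0$. In particular $u>0$ for large $t$, and the action remaining after time $t$ is $\varphi^2/2$.*

*Proof.* If $h$ took negative values, replacing it by $h^+$ would lower the action without changing $x$ or $y$. For a compactly supported variation $\delta h$, differentiating $p_2\delta x+p_3\delta y$ gives
$$\delta I=\int\big(u\,\delta\dot h+(w-gu)\,\delta h\big)dt .$$
This is non-negative when $\delta h\ge0$, and zero when $\delta h$ is supported in $\{h>0\}$. This proves (5).

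For large $t$, the pair $(z,p)$ is a characteristic converging to $(S,0)$. Thus $p=-\varphi\nabla\varphi$, and (3) gives $\dot\varphi=-\varphi_h^2\varphi/2$. So $\varphi$ has constant sign and the remaining action is $\varphi^2/2$.

If $\varphi>0$, switching off the control at a late time leads to $\{h=H\}$ with action less than $V$. If $\varphi=0$, then $p=0$ on the last component of $\{h>0\}$. There $\dot h=gh$, so this component is all of $\mathbb R$ and the path is an orbit leaving the attractor. Both cases are impossible. ∎

**Lemma 3.** *In Lemma 2, suppose that $y>b/a$ and $x\le\bar x<1$ along the path, where*
$$L\tau_r\,\bar x^2\Big(\frac{1-X}{1-\bar x}+1-\frac X{\bar x}\Big)<K\tau_f(1-\bar x).\tag{6}$$
*Then $u\ge0$.*

*Proof.* Put $m=hu$, $\tilde a=a(1-X)/(1-x)$ and $\nu=\tilde a+a(1-X/x)-b/y>0$. Equations (4) and (5) give
$$\dot m=u^2+hw,\qquad \dot w=\tilde aw-\nu\,lxyp_3+Jy\big(k(1-x)-lx^2\big)m.\tag{7}$$
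Since $u=0$ almost everywhere on $\{h=0\}$, it suffices to prove $m\ge0$.

Suppose not. By Lemma 2, $t_*=\sup\{m<0\}$ is finite, and (4) gives $p_3(t_*)>0$. If $w(t_*)<0$, then $u\exp\int g$ decreases near $t_*$. This forces $u>0$ just before $t_*$, contrary to the definition of $t_*$. So $w(t_*)\ge0$. For $l=0$ this is already a contradiction, because then $p_2(t_*)>0$.

For $l>0$, (7) shows that $w>0$ on a maximal interval $(t',t_*)$. On this interval $m$ is negative and non-decreasing, so $m(t)=\min_{[t,\infty)}m$. By (4), $p_3\ge J\bar xm/b$ there. Therefore
$$\dot w-\tilde aw\le Jy|m|\big(\nu lx\bar x/b+lx^2-k(1-x)\big)<0$$
by (6). Hence $w$ cannot vanish at $t'$, so $t'=-\infty$. Then $m$ stays away from zero near $-\infty$, which contradicts $m\in L^2$. ∎

#### 1.2.3 Departure from the attractor in finite time

**Lemma 4.** *Assume (H0)–(H3). After a time shift, $z^*=A$ for $t\le0$ and $h^*>0$ for $t>0$. Moreover $w_0:=w(0)>0$, $c_3:=lXp_3(0)>0$, and*
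$$w(t)=c_3e^{bt}-(c_3-w_0)e^{at}\ge ce^{bt}\qquad(t\le0),$$
$$u^*(t)=w_0t+O(t^2),\qquad h^*(t)=\tfrac12w_0t^2+O(t^3)\qquad(t\downarrow0).$$

*Proof.* Since $u^*\ge0$, the set $\{h^*>0\}$ is an interval $(t_0,\infty)$, and $p_3>0$ by (4).

Suppose that $t_0=-\infty$. Then $(z^*,p)$ is a characteristic tending to $(A,0)$ as $t\to-\infty$. The eigenvalues at this point are $\pm\alpha,\pm a,\pm b$, so the convergence is $O(e^{b't})$ for every $b'<b$. Inserting this in (4) gives $p_3\sim ce^{bt}$ and $p_2=o(e^{bt})$. Hence $w\sim c'e^{bt}$ with $c'>0$. Now $\dot u=\alpha u+w+o(e^{bt})$ gives $u\sim-c'e^{bt}/(\alpha-b)$, contrary to (H3).

We may thus take $t_0=0$. The formula for $w$ follows from (4). For $t<0$, (5) reads $w\,dt=d\mathfrak m$, so $w_0\ge0$. The control is non-negative and can only jump downwards, so $u^*(0^+)=0$. If $w_0=0$, then $\dot w(0)=(b-a)c_3<0$, and $u^*$ would become negative. Hence $w_0>0$, and the remaining claims follow. ∎

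In particular, the optimal characteristic is not generated by the quadratic approximation $\alpha h^2$ of the eikonal used in [1], for which $p_2=p_3=0$.

## 2 Computing the duration of the quiescent phase

We assume (H0)–(H3) and divide an escape into three phases. These are the silence for $t<0$, the onset for $0\le t\le t_1:=\sigma^{3/5}$, and the rise across the separatrix.

### 2.1 Phases 1 and 2: silence and onset

Near $A$, the variable $h/\sigma$ is approximated by the solution of
$$d\eta=(-\eta+JX\eta^+)\,dt+dW.\tag{8}$$
This diffusion is reversible. Its stationary density is proportional to $e^{-\eta^2}$ for $\eta\le0$ and to $e^{-\alpha\eta^2}$ for $\eta\ge0$. Write $\mathbb E_0$ for expectation with $\eta_0=0$, and put
$$Y=\int_0^\infty e^{-bs}\eta_s^+ds,\qquad C_0=\frac{48^{1/3}\,\Gamma(1/3)\,\Gamma(1+1/b)}{\pi\,(1+\alpha^{-1/2})}\;\mathbb E_0Y^{-1/b}.$$

**Proposition 5.** *Let $\varrho:[0,\infty)\to(0,\infty)$ be $C^1$, with bounded derivative and a limit $\varrho_\infty\in(0,\infty)$, and put $\varrho_0=\varrho(0)$. Let $\eta$ be stationary, with $W_0=0$, and set*
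$$\bar\Pi=\frac1\sigma\int_0^\infty\varrho(s)e^{-bs}\eta_{-s}^+\,ds+\frac{\varrho_0}\sigma\int_0^{t_1}\Big(\eta_0+W_t+\frac{\varrho_0t^2}{2\sigma}\Big)^-dt .$$
*Then $0<C_0<\infty$ and $\mathbb Ee^{-\bar\Pi}\sim C_0(\sigma/\varrho_\infty)^{1/b}(\sigma/\varrho_0)^{2/3}$.*

*Proof.* Put $\mu(s)=(\varrho(s)e^{-bs}/\sigma)^{1/3}$, $\mu_0=\mu(0)$ and $s_\sigma=b^{-1}\log(\varrho_\infty/\sigma)$. Define
$$F(s,\eta)=\mathbb E_\eta\exp\Big(-\int_0^\infty\mu(s+r)^3\eta_r^+\,dr\Big).$$
By reversibility, the first term of $\bar\Pi$ contributes the factor $F(0,\eta_0)$, conditionally on $\eta_0$.

**Step 1: an upper bound.** We show that for a large constant $R$,
$$F(s,\eta)\le Ce^{s-s_\sigma}\Big(\eta^-+\mu(s)^{-1}e^{-\mu(s)\eta^+/20}\Big),\qquad0\le s\le s_\sigma-R.\tag{9}$$
Let $D=2+2\sup|\dot\mu/\mu|$ and $v(r)=r+\sqrt{1+r^2}-1$. Set
$$\Psi(s,\eta)=\begin{cases}|\eta|+40\mu^{-1}\big(1+D(1-e^{-|\eta|})\big),&\eta\le0,\\ 40\mu^{-1}e^{-v(\mu\eta)/20},&\eta\ge0.\end{cases}$$
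Let $\mathcal A$ be the generator of (8) minus the potential $\mu^3\eta^+$.

For $\eta<0$ we have $(\mathcal A+1)|\eta|=0$. Therefore
$$(\partial_s+\mathcal A+1)\Psi\le20D\mu^{-1}\big(1+D|\eta|-e^{-|\eta|}\big)\le C\mu^{-1}\Psi .$$
For $\eta>0$, with $r=\mu\eta$,
$$\frac{(\partial_s+\mathcal A+1)\Psi}{\Psi}\le\mu^2\Big(\frac{v'^2}{800}-\frac{v''}{40}-r\Big)+C(1+r).$$
The bracket is at most $-c(1+r)$, since $1\le v'\le2$ everywhere and $v''\ge2^{-3/2}$ on $[0,1]$. So the right side is negative when $\mu$ is large. At $\eta=0$ the slope jumps from $-1-40D/\mu$ to $-2$, which is a downward jump for large $\mu$. Taking $R$ large makes $\mu$ large on the whole interval.

At $s=s_\sigma-R$ we have $F\le C\Psi$. For $\eta\le0$ this follows from $F\le1$. For $\eta>0$, the comparison $\eta_r\ge e^{-r}\eta+\int_0^re^{t-r}dW_t$ on $[0,1]$ gives $F\le Ce^{-c\mu^3\eta}$, with $c$ independent of $R$. Since $\int_0^{s_\sigma}\mu^{-1}ds\le C$, the Itô–Tanaka formula now gives (9).

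**Step 2: the long negative excursion.** For $\eta<0$, the hitting time of $0$ is that of an Ornstein–Uhlenbeck process. Its density is
$$f_\eta(r)=\frac{|\eta|e^{2r}}{\sqrt{2\pi\theta_r^3}}\,e^{-\eta^2/2\theta_r},\qquad\theta_r=\frac{e^{2r}-1}2 .$$
No penalty is incurred before this time, so
$$F(s,\eta)=\int_0^\infty f_\eta(r)F(s+r,0)\,dr.$$

Take $\eta=-M/\mu_0$ with $M$ fixed, and $s=O(\mu_0^{-2})$. By (9), the range $r\le1$ contributes at most $Ce^{-s_\sigma}/\mu_0$, with $C$ independent of $M$. For $r\ge1$, the ratio $e^rf_\eta(r)/|\eta|$ is bounded, and it tends to $2/\sqrt\pi$ as $r\to\infty$. Moreover
$$F(s_\sigma+r,0)\le C\min\big(1,e^{(1+b/3)r}\big),\qquad F(s_\sigma+r,0)\to\mathbb E_0\exp(-e^{-br}Y).$$
Dominated convergence gives
$$\mu_0e^{s_\sigma}F(s,-M/\mu_0)=\kappa_0M+O(1),\tag{10}$$
where the $O(1)$ bound, as $\sigma\to0$, does not depend on $M$, and
$$\kappa_0=\frac2{\sqrt\pi}\int_{\mathbb R}e^{-r}\,\mathbb E_0\exp(-e^{-br}Y)\,dr=\frac2{\sqrt\pi}\Gamma(1+1/b)\,\mathbb E_0Y^{-1/b}\in(0,\infty).$$

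**Step 3: the Airy layer.** Let $\psi$ solve $\frac12\psi''=r^+\psi$, with $\psi(+\infty)=0$ and $\psi'(0)=-1$. Explicitly,
$$\psi(r)=\frac{\mathrm{Ai}(2^{1/3}r)}{2^{1/3}|\mathrm{Ai}'(0)|}\quad(r\ge0),\qquad\psi(r)=\psi(0)-r\quad(r\le0).$$
The process $\mu_0\eta_{t/\mu_0^2}$, started at $r$, converges to Brownian motion. Apply the Markov property at its hitting time of $-M$, truncated at a large constant. By (9), the contribution of the truncation to $\mu_0e^{s_\sigma}F$ vanishes as this constant grows. For Brownian motion, the expected penalty factor up to the hitting time is $\psi(r)/\psi(-M)$. Using (10) and letting $M\to\infty$, we get
$$\mu_0e^{s_\sigma}F(0,r/\mu_0)\longrightarrow\kappa_0\psi(r).$$

**Step 4: crossing zero.** Put
$$P_t(r)=\mathbb E\exp\Big(-\int_0^t(r+W_s+s^2/2)^-ds\Big).$$
By scaling, the second term of $\bar\Pi$ contributes the factor $P_{\mu_0^2t_1}(\mu_0\eta_0)$. Here $\mu_0^2t_1\to\infty$, and $P_t(r)\le P_1(r)\le Ce^{-r^-}$ for $t\ge1$. By (9) and dominated convergence,
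$$\mathbb Ee^{-\bar\Pi}\sim\frac{2}{\sqrt\pi(1+\alpha^{-1/2})}\,\kappa_0e^{-s_\sigma}\mu_0^{-2}\,\lim_{t\to\infty}\int\psi P_t\,dr .$$

We remove the parabola by the Cameron–Martin formula, as in [18]. For a Brownian motion $\omega$ started at $r$,
$$P_t(r)=\mathbb E_r\exp\Big(t\omega_t-\frac{t^3}6-\int_0^t\omega_s^+ds\Big).$$
The Feynman–Kac semigroup with potential $r^+$ is symmetric and fixes $\psi$. Hence
$$\int\psi P_t\,dr=\int\psi(r)e^{tr-t^3/6}dr\longrightarrow\frac{2^{-2/3}}{|\mathrm{Ai}'(0)|}=(3/4)^{1/3}\,\Gamma(1/3).$$
Here we used $\int_{\mathbb R}\mathrm{Ai}(r)e^{tr}dr=e^{t^3/3}$, and the fact that the negative half-line contributes $o(1)$. Collecting the constants proves the claim. ∎

### 2.2 Phase 3: crossing the separatrix

Let $q_\sigma(z)$ be the probability, starting from $z$, that $h$ reaches $H$ before $x$ falls to $x_1$. By Lemma 1, the field $\tilde B=B-\varphi\varphi_he_1$ has a sink at $S$. Integrating along its orbit from $z$, define
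$$\varphi_1(z)=\frac12\int_0^\infty\varphi_{hh}\exp\Big(-\frac12\int_0^t\varphi_h^2\,ds\Big)dt .$$
This function is smooth near $S$ and solves $\tilde B\cdot\nabla\varphi_1-\frac12\varphi_h^2\varphi_1=-\frac12\varphi_{hh}$.

**Lemma 6.** *There is a neighbourhood $U$ of $S$ such that, uniformly on compact subsets of $U\cap\{\varphi<0\}$,*
$$q_\sigma\sim\frac{\sigma\,e^{-\varphi\varphi_1}}{\sqrt{2\pi}\,|\varphi|}\,e^{-\varphi^2/2\sigma^2}.$$

*Proof.* Let $U_0$ be a small ball about $S$. The unstable branches leave it at points $z_\pm$ with $\pm\varphi(z_\pm)>0$. By Lemmas 8(a), 9 and 10(a), there are $U\subset U_0$ and $c>0$ for which the following holds from every point of $U$, outside an event of probability $e^{-c/\sigma^2}$. Either the process leaves $U_0$ near $z_+$ and bursts before $x=x_1$, or it leaves near $z_-$ and $x$ falls to $x_1$ first.

Let $\Phi$ be the standard normal distribution function. For $\delta\ne0$, put $\Phi_\delta=\Phi(\varphi/\sigma+\sigma\varphi_1+\sigma\delta)$. The expected value of $\Phi_\delta$ at the exit from $U_0$ is then $q_\sigma+O(e^{-c/\sigma^2})$.

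By (3) and the equation for $\varphi_1$, the generator applied to $\Phi_\delta$ equals
$$\sigma\,\Phi'(\varphi/\sigma+\sigma\varphi_1+\sigma\delta)\big(-\tfrac12\delta\varphi_h^2+O(\sigma^2)\big).$$
For $\delta>0$ and small $\sigma$, optional stopping gives $\Phi_{-\delta}\le q_\sigma\le\Phi_\delta$ up to $O(e^{-c/\sigma^2})$. Shrink $U$ so that $\varphi^2<c$, use the Gaussian tail asymptotics, and let $\delta\to0$. ∎

### 2.3 Probability of one passage

Fix $t_2>t_a+1$ so large that $z^*\in U$ and $p=-\nabla\mathcal W$ from time $t_2$ on, where $\mathcal W=\varphi^2/2$. For continuous $\zeta:[0,t_2]\to\mathbb R^3$, let $\|\zeta\|$ be its supremum norm and put
$$\mathcal Q(\zeta)=\int_0^{t_2}p\cdot D^2\bar B(z^*)(\zeta,\zeta)\,dt-D^2\mathcal W(z^*(t_2))(\zeta_{t_2},\zeta_{t_2}).$$
We write $\zeta^x$ for the second coordinate of $\zeta$. We claim that if $\dot\zeta=D\bar B(z^*)\zeta+ve_1$ and $\zeta_0=0$, then
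$$\tfrac12\mathcal Q(\zeta)-(\zeta^x_{t_a})^2\le(\tfrac12-c)\int_0^{t_2}v^2dt.\tag{11}$$

To see this, extend $\zeta$ beyond $t_2$ using the feedback $v=-e_1\cdot D^2\mathcal W\,\zeta$, under which it decays exponentially. Differentiating $B\cdot\nabla\mathcal W=\frac12\mathcal W_h^2$ twice shows that, for $t>t_2$,
$$\frac d{dt}D^2\mathcal W(\zeta,\zeta)=p\cdot D^2\bar B(\zeta,\zeta)-v^2.$$
Thus
$$\int_0^{t_2}v^2dt-\mathcal Q(\zeta)=\int_0^\infty\big(v^2-p\cdot D^2\bar B(\zeta,\zeta)\big)dt=I''\ge0 .$$
For $\zeta=\dot z^*$ the last integrand is $\frac d{dt}(\dot p\cdot\dot z^*)$, so $\dot z^*$ is a null vector. By (H2) it spans the null space. Since $\dot x^*(t_a)\neq0$ and $v\mapsto\zeta$ is compact, (11) follows.

Let $\xi$ solve $d\xi=D\bar B(z^*)\xi\,dt+e_1dW$ with $\xi_0=0$. Define
$$C_1=\frac{e^{-\varphi\varphi_1}}{\sqrt{2\pi}|\varphi|}(z^*(t_2))\;\mathbb E\big[e^{\mathcal Q(\xi)/2};\,-\dot x^*(t_a)\le\xi^x_{t_a}<0\big],$$
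$$r_\sigma=C_0C_1\,(\sigma/c_3)^{1/b}\,(\sigma/w_0)^{2/3}\,e^{-V/\sigma^2}.\tag{12}$$

Put $N=\sigma^{-5}$ and start the process at time $-N$. Let $\mathcal E$ be the event that

1. $|Z_t-z^*(t)|\le\varepsilon$ for $-N\le t\le t_2$;
2. $x_{t_a}<x_1\le x_{t_a+\sigma}$;
3. after $t_2$, $h$ reaches $H$ before $x$ falls to $x_1$.

Write $\mathcal B_r$ for the closed ball of radius $r$ about $A$.

**Proposition 7.** *We have $0<C_1<\infty$. For small $\varepsilon$, $\mathbb P(\mathcal E)\le(1+o(1))\sigma r_\sigma$ uniformly in the initial point. There is $\varepsilon'>0$ such that $\mathbb P(\mathcal E)\sim\sigma r_\sigma$ uniformly for initial points in $\mathcal B_{\varepsilon'}$.*

*Proof.* **Step 1: change of measure.** Add the drift $u^*e_1$ by Girsanov's theorem. From now on, $W$ and $\mathbb E$ refer to the new measure, with $W_0=0$. The density of the old measure is
$$\exp\Big(-\frac1\sigma\int_0^{t_2}u^*dW-\frac1{2\sigma^2}\int_0^{t_2}u^{*2}dt\Big).$$
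Put $\zeta=Z-z^*$. Since $B=\bar B+h^-G$, the equations for $p$ give
$$d(p\cdot\zeta)=h^+p\cdot G(Z)\,dt\qquad(t<0),$$
$$d(p\cdot\zeta)=\sigma u^*dW+\Big(\tfrac12p\cdot D^2\bar B(\zeta,\zeta)+O(|\zeta|^3)+h^-p\cdot G(Z)\Big)dt\qquad(t>0).$$

By Lemma 4, $-p\cdot G(Z)=w(t)(1+O(|\zeta_t|))$ for $t<0$. For $t>0$, the inequality $h<0$ forces $t\le C|\zeta_t|^{1/2}$, and then $-p\cdot G(Z)=w_0(1+O(|\zeta_t|^{1/2}))$. The kink therefore produces the penalty
$$\Pi=\frac1{\sigma^2}\Big(\int_{-N}^0wh^+dt+w_0\int_0^{t_2}h^-dt\Big).$$

Apply the Markov property and Lemma 6 at time $t_2$. The terms linear in $\zeta_{t_2}$ cancel because $p=-\nabla\mathcal W$. We obtain
$$\mathbb P(\mathcal E)\sim\sigma e^{-V/\sigma^2}\,\mathbb E\Big[\frac{e^{-\varphi\varphi_1}}{\sqrt{2\pi}|\varphi|}(Z_{t_2})\,e^{\Xi};\ \text{conditions 1 and 2}\Big],\tag{13}$$
where
$$\Xi=-(1+O(\bar\zeta^{1/2}))\Pi+\tfrac12\mathcal Q(\zeta/\sigma)+O(\|\zeta\|^3/\sigma^2)+o(1),\qquad\bar\zeta=\sup_{[-N/2,t_2]}|\zeta|.$$

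**Step 2: uniform integrability.** Work under conditions 1 and 2. Let $\Omega$ be the oscillation of $W$ on $[-\sqrt\varepsilon,\sqrt\varepsilon]$.

If $|h_0|>4\sigma\Omega$, then $|h_t-h_0|\le|h_0|/2$ for $|t|\le c|h_0|^{1/2}$, since the drift of $h$ is $O(|h|+|t|)$. Depending on the sign of $h_0$, one of the two integrals in $\Pi$ is then at least $c|h_0|^{3/2}$. In all cases,
$$|h_0|\le4\sigma\Omega+C(\sigma^2\Pi)^{2/3}.$$
Also $|x_0-X|+|1-y_0|\le C\sigma^2(\Pi+1)$, and $\sigma^2\Pi\le C\varepsilon$. The difference $\zeta-\sigma\xi$ solves a linear equation with source $O(|\zeta|^2+h^-)$. Gronwall's lemma gives
$$\|\zeta-\sigma\xi\|\le C\big(|h_0|+\sigma^2(\Pi+1)+\|\zeta\|^2\big),\tag{14}$$
and hence
$$\|\zeta/\sigma-\xi\|^2\le C\big(1+\Omega^2+\varepsilon^{1/3}\Pi+\varepsilon^2\|\xi\|^2\big).$$

Condition 2 gives $|\zeta^x_{t_a}|\le C\sigma$. So for any $\delta>0$ and all sufficiently small $\varepsilon$,
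$$\Xi\le C-\tfrac12\Pi+f,\qquad f=\tfrac12\mathcal Q(\xi)-(\xi^x_{t_a})^2+\delta\|\xi\|^2+C_\delta\Omega^2.\tag{15}$$
The functional $f$ is continuous and homogeneous of degree two in $W|_{[-1,t_2]}$. For $W=\int v$ we have $\Omega^2\le2\sqrt\varepsilon\int v^2$. Choosing $\delta$ and then $\varepsilon$ small, (11) gives $f\le(\frac12-c)\int v^2$ on such paths. Schilder's theorem yields $\limsup_{R\to\infty}R^{-1}\log\mathbb P(f>R)<-1$. Thus $e^f$ has a finite moment of order greater than one.

In particular $C_1<\infty$. It is positive because $\xi^x_{t_a}$ is a non-degenerate Gaussian variable.

**Step 3: identification of the penalty.** Call a quantity negligible if it is $O(\sigma^n)$ for every $n$. By (15) and Hölder's inequality, events of negligible probability contribute negligibly to the expectation in (13). So does the event $\{\Pi>\sigma^{-0.01}\}$.

Extend $W$ to $\mathbb R$, and let $\eta$ be the stationary solution of (8) driven by it. Outside an event of negligible probability, $|\eta_t|\le|t|$ for $t\le-N$, and
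$$|W_t-W_s|\le\sigma^{-0.01}|t-s|^{0.45}\qquad(s,t\in[-N,t_2],\ |t-s|\le1).$$
We work on this event. Stability of $A$ and Gronwall's lemma show that condition 1 implies $\bar\zeta\le C\sigma^{0.99}$. They also show that condition 1 holds whenever the initial point lies in a small ball $\mathcal B_{\varepsilon'}$.

For $t\le0$, the difference $\Delta=h-\sigma\eta$ satisfies
$$\dot\Delta=-\alpha_t\Delta+J(xy-X)h^+,\qquad\alpha_t\in[\alpha,1].$$
Since $b<\alpha$, it follows that
$$\sigma^{-2}\int_{-N}^0w|\Delta|\,dt\le C\sigma^{0.99}\Pi+o(1),\qquad|\Delta_0|\le C\sigma^{1.98}.$$
Let $\bar\Pi$ be as in Proposition 5, with $\varrho(s)=e^{bs}w(-s)$. Then $\varrho_0=w_0$ and $\varrho_\infty=c_3$. On $[0,t_1]$,
$$h_t=\sigma\eta_0+\sigma W_t+\tfrac12w_0t^2+O(\sigma^{1.59}).$$
The error changes the penalty by $O(\sigma^{-2}t_1\sigma^{1.59})=o(1)$.

If $|\eta_0|>\sigma^{1/4}$, then both $\Pi$ and $\bar\Pi$ exceed $c\sigma^{-1/12}$, because $h$ and its approximations vary by $O(\sigma^{1.29})$ for $|t|\le\sigma^{2/3}$. This case is negligible. Otherwise, for $t_1\le t\le t_2$,
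$$h_t\ge ct^2-2\sigma^{5/4}-C\sigma^{0.99}t^{0.45}>0 .$$
Therefore $\Pi=(1+O(\sigma^{0.99}))\bar\Pi+o(1)$.

**Step 4: factorization.** Let $\xi'$ be defined like $\xi$, with the noise switched on only at time $t_1$. It is independent of $\bar\Pi$. On the outcomes retained in Step 3, (14) gives $\|\zeta/\sigma-\xi'\|\le C\sigma^{1/4}$. Hence
$$\Xi=-\bar\Pi+\tfrac12\mathcal Q(\xi')+o(1),$$
and condition 2 becomes $-\dot x^*(t_a)+o(1)\le\xi'^x_{t_a}<o(1)$, with uniform errors.

On this last event $e^{\mathcal Q(\xi')/2}\le Ce^f$, since $\|\xi-\xi'\|\le C\Omega$. We can thus restore the discarded outcomes at negligible cost. By independence and dominated convergence, the expectation in (13) is at most $(C_1+o(1))\,\mathbb Ee^{-\bar\Pi}$, plus a negligible term. Equality holds for initial points in $\mathcal B_{\varepsilon'}$. Proposition 5 completes the proof. ∎

### 2.4 Distribution of the duration

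*Proof of Theorem 1.* Put $N_1=e^{\theta/\sigma^2}$. We choose $\theta>0$ small after $\varepsilon$ and $\varepsilon'$, and then choose $\rho>0$ small. A *cycle* starts in $\mathcal B_\rho$. It ends at the burst or at the first visit to $\mathcal B_\rho$ after time $N_1$, whichever comes first. We claim that, uniformly in the starting point,
$$\mathbb P(\text{the cycle ends with a burst})=(1+o(1))N_1r_\sigma.\tag{16}$$

For $j\sigma\ge N$, let $\mathcal E_j$ be the event $\mathcal E$ shifted by $j\sigma$ and intersected with $\{T>j\sigma-N\}$. On $\mathcal E_j$ we have $\vartheta\in(j\sigma,(j+1)\sigma]$, so these events are disjoint.

*Lower bound.* If $j\sigma\le N_1-t_2$, then $\mathcal E_j$ implies a burst in the cycle. By Lemmas 8(a) and 9, the process stays in $\mathcal B_{\varepsilon'}$ up to time $N_1$ with probability $1-o(1)$. The Markov property and Proposition 7 give $\mathbb P(\mathcal E_j)\sim\sigma r_\sigma$. Summing over $j$ gives the lower bound.

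*Upper bound.* By (H2) and Lemmas 8 and 9, there is $c>0$ such that the following holds outside an event of probability $e^{-(V+c)/\sigma^2}$. A trajectory that bursts before time $2N_1$ stays within any prescribed distance of some shift $z^*(\cdot-t)$ up to time $t+t_2+1$, and then remains in $\{x>x_1\}$ until $T$. Also, $h$ is bounded below by a constant up to time $\min(T,2N_1)$. By Lemma 10(b), we may further assume that the process never avoids $\mathcal B_\rho$ for a time $N$ during this period.

A burst in the cycle then implies either $T\le3N$, or $\mathcal E_j$ for some $j\sigma\le N_1+N$. The second case has probability at most $(1+o(1))N_1r_\sigma$ by Proposition 7. For small $\rho$, Lemmas 8(b) and 9 bound the probability of the first by $e^{-(V-\theta/2)/\sigma^2}=o(N_1r_\sigma)$. This proves (16).

Let $n$ be the number of cycles up to and including the burst. By (16), $n$ lies stochastically between two geometric variables with parameters $(1\pm o(1))N_1r_\sigma\to0$. So $nN_1r_\sigma$ converges to a standard exponential variable, together with its mean.

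By Lemma 10(b), each cycle has mean length at most $N_1+C\sigma^{-2}$. Thus the non-negative variable $r_\sigma(T-(n-1)N_1)$ has mean tending to zero. This proves the theorem for initial points in $\mathcal B_\rho$. From any other admissible point, $\mathcal B_\rho$ is reached before $T$ with probability tending to one, and the mean delay is $O(\sigma^{-2})$. ∎

### 2.5 Residual depression before a burst

*Proof of Theorem 2.* By the preceding proof, it suffices to work conditionally on $\mathcal E$, with initial point in $\mathcal B_{\varepsilon'}$. Then $0<\vartheta\le\sigma$.

Let $\chi\ge0$ be smooth, equal to $1$ near $-\infty$ and to $0$ near $0$. Put
$$Y_\chi=c_3\sigma^{-2}\int_{-N}^0\chi(t)e^{bt}h_t^+\,dt.$$
For $\lambda\ge0$, insert the factor $e^{-\lambda Y_\chi}$ in (13). The proof of Proposition 7 applies with $w$ replaced by $w+\lambda c_3\chi e^{bt}$ in the penalty. This multiplies $\varrho_\infty$ by $1+\lambda$ and leaves $\varrho_0$ unchanged. Hence
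$$\mathbb E[e^{-\lambda Y_\chi}\mid\mathcal E]\longrightarrow(1+\lambda)^{-1/b},$$
which is the Laplace transform of the Gamma law with shape $1/b$.

Since $\bar\zeta\to0$ in conditional probability, the equation for $y$ gives
$$p_3(0)e^{-bs}\frac{1-y_{\vartheta-s}}{\sigma^2}=(1+o(1))\frac{c_3}{\sigma^2}\int_{-N}^{\vartheta-s}e^{bt}h_t^+dt+o(1).$$
The integral term lies between $Y_{\chi_1}$ and $Y_{\chi_2}$ for two suitable cutoffs, and these have the same limit law. This proves the first claim with $c_*=p_3(0)$. The second follows because $e^{bt}\ge\sigma^\kappa$ on the stated interval. ∎

## Conclusion and discussion

Under (H0)–(H3), the quiescent phase of the facilitation-depression model does not obey the Eyring–Kramers law. Its mean duration carries the additional factor $\sigma^{-2/3-\tau_r/\tau}$. The connectivity and the facilitation and depression rates affect $V$ and $C$, but the exponent depends only on two time constants. The same ratio $\tau_r/\tau$ is the shape of the Gamma law of the depression that remains before a burst. The silence that produces it is selected by conditioning on the burst, and needs no hyperpolarizing current.

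The theorems are asymptotic and give no error bound at the noise levels simulated in [1]. They concern system (1), without the switching rules that model the AHP. Theorem 3 gives no numerical value for $L_0$, and verifying the hypotheses for stronger depression remains open.

## A Appendix: large deviation estimates and weak depression

### A.1 Large deviation estimates

We assume (H1) and stop all curves on $\{h=H\}$. A *$\delta$-path* with control $u$ is a continuous curve $\gamma$ such that $\gamma(t)-\int^t(B(\gamma)+ue_1)$ oscillates by at most $\delta$ on each interval of length one. Its action is $\frac12\int u^2$.

**Lemma 8.** *(a) For every $r>0$ there is $\delta>0$ such that $\delta$-paths of action at most $\delta$ behave as follows. One that starts within $\delta$ of $A$ stays within $r$ of $A$. One that starts within $\delta$ of $S$ stays within $r$ of $S$ until, if ever, it follows an unstable branch within distance $r$. It then either reaches $\{h=H\}$ or approaches $A$ and stays near it.*

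*(b) Let $\gamma_n$ be $\delta_n$-paths with $\delta_n\to0$ and actions $I_n$. Suppose their initial points tend to $A$, and their endpoints tend to $S$ or lie on $\{h=H\}$. Then $\liminf I_n\ge V$. If $I_n\to V$, a subsequence of time shifts converges to an optimal path, uniformly on left half-lines, and the controls converge in $L^2$. In particular, optimal paths exist.*

*Proof.* Consider $\delta_n$-paths with $\delta_n\to0$, bounded actions and bounded initial points. They are bounded, since the drift of $h$ is $-h$ for $h<0$. After any time shifts, a subsequence converges locally uniformly to a path. The controls converge weakly, so the action is lower semicontinuous.

The statement about $A$ follows from exponential stability. For the statement about $S$, let $\delta\to0$ and centre time at the first exit from a small ball about $S$. Every limit is an orbit that stays in this ball at all negative times. It is therefore an unstable branch. This proves (a).

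A path of finite action that stays in $\{h<H\}$ comes arbitrarily close to $A$ or $S$ at arbitrarily late times, because its late shifts accumulate on orbits. By (a), it converges to $A$ or $S$.

For (b), we may assume the actions are bounded. Centre time at the first exit from a small ball $\mathcal B_r$ and take a limit. By stability, this limit tends to $A$ at $-\infty$; we extend it by a constant if it starts at $A$ or ends at $S$ in finite time. It is either an escape path or returns to $A$.

In the second case, $\gamma_n$ comes back within $o(1)$ of $A$, and by (a) it has spent a fixed positive amount of action. Restart the argument from there. After finitely many restarts we obtain an escape path, so $\liminf I_n\ge V$.

If $I_n\to V$, no restart occurs and the limit carries all the action. The controls then converge strongly, and (a) gives uniform convergence near $-\infty$. ∎

**Lemma 9.** *Let $\delta>0$ and $0<v'<v$. For all small $\theta>0$ and then all small $\sigma$, the process on $[0,2e^{\theta/\sigma^2}]$ is a $\delta$-path of action at most $v$, outside an event of probability $e^{-v'/\sigma^2}$.*

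*Proof.* On each interval $[j,j+1]$, take $u=0$ if $\sigma W$ oscillates by at most $\delta/4$. Otherwise, let $u$ be the slope of the polygonal interpolation of $\sigma W$ with mesh $1/n$. For large fixed $n$, the interpolation error exceeds $\delta/8$ with probability at most $e^{-(v+1)/\sigma^2}$.

The actions $I_j$ on these intervals are independent. Each equals $\sigma^2/2$ times a chi-square variable with $n$ degrees of freedom, multiplied by the indicator of an event of probability at most $e^{-c/\sigma^2}$. For $v'/v<\kappa<1$, Hölder's inequality gives $\mathbb Ee^{\kappa I_j/\sigma^2}\le1+e^{-c'/\sigma^2}$. If $\theta<\min(c',1)$, Markov's inequality then gives $\mathbb P(\sum I_j>v)\le2e^{-\kappa v/\sigma^2}$. ∎

**Lemma 10.** *(a) The exit time from a small ball about $S$ has mean $O(\sigma^{-2})$, uniformly in the initial point. It exceeds $N=\sigma^{-5}$ with probability at most $e^{-c\sigma^{-3}}$.*

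*(b) Let $\varsigma$ be the hitting time of $\mathcal B_\rho\cup\{h=H\}$. Then $\mathbb E_z\varsigma\le C(\sigma^{-2}+|h|)$, and for each $H'$,*
$$\mathbb P_z\Big(\varsigma>N,\ \inf_{[0,N]}h\ge-H'\Big)\le e^{-c\sigma^{-3}}.$$

*Proof.* By (3), the generator applied to $\varphi^2$ equals $\varphi_h^2\varphi^2+\sigma^2(\varphi_h^2+\varphi\varphi_{hh})$, which is at least $c\sigma^2$ near $S$. Dynkin's formula and the Markov property give (a).

Start in $\{-H'\le h<H\}$. By (H1) and compactness, with probability tending to one the process reaches $\mathcal B_\rho$, $\{h=H\}$ or a small neighbourhood of $S$ in bounded time. Part (a) and Lemmas 8(a) and 9 then give $\mathbb P_z(\varsigma\le C\sigma^{-2})\ge1/4$. Iterating gives the tail bound.

For the mean, note that the drift of $h$ is at least $1$ when $h\le-1$, and that $\mathbb E\,h_t^-\le h_0^-+C$. So the mean time needed to reach $\{h\ge-1\}$ is at most $|h|$ initially and is bounded between successive trials. ∎

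### A.2 Proof of Theorem 3

We will twice use the following consequence of Lemma 2.

> $(*)$ An optimal path contains no point whose orbit converges to $S$ in $\{h<H\}$.

Indeed, continuing along that orbit would give an optimal path with $u=0$ for large $t$.

**Excitability.** For $l=0$ and $y=1$, the system for $(h,x)$ is planar and cooperative on $\{h\ge0\}$. Every bounded orbit of such a system converges to an equilibrium [19, Chapter 3]. Orbits with $h\le0$ converge to $A$.

The only other equilibrium is $S$, with $x_S=1/J$ and $h_S=a\alpha/(k(J-1))$. It is a hyperbolic saddle, since its planar Jacobian has negative determinant. One unstable branch decreases to $A$. The other lies in the invariant quadrant $\{h>h_S,\ x>x_S\}$, where $h\to\infty$.

Fix $H>h_S$ and let $l\ge0$ be small. The saddle $S_l$ and compact arcs of its unstable branches depend continuously on $l$. Along an orbit that remains in $\{h\le H\}$, the quantity $1-y$ is eventually small. The orbit therefore follows planar orbits over long times and comes close to $A$ or $S_l$. It then converges to $A$ or lies on the stable manifold of $S_l$. This proves (H1).

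**Optimal paths converge to $S$ when $l=0$.** Let $I_0$ be the action of a fixed path from $A$ to $S$ with $0\le h\le h_S$. Consider a path from $A$ of action at most $I_0$. As long as $x\le x_S$, we have $\dot h\le|u|$ where $h\ge0$, and $\dot x\ge k(1-x_S)h-a$. Integrating over one time unit gives
$$h\le\sqrt{2I_0}+\frac{1+a}{k(1-x_S)}.$$
Take $H$ larger than this bound.

An optimal path ending on $\{h=H\}$ must then first reach $x=x_S$, and it does so with $h\ge h_S$. By that time it has met the boundary of the basin of $A$. The orbit of this boundary point cannot enter the open invariant quadrant. It therefore stays in $\{x\le x_S\}$, where $h$ is non-increasing, and converges to $S$. This contradicts $(*)$.

**Uniqueness and non-degeneracy when $l=0$.** Put
$$s=\frac1k\log\frac{1-X}{1-x},\qquad E(s)=\frac ak(e^{ks}-1),\qquad v=\dot s=h-E(s).$$
A path with $h\ge0$ satisfies the Liénard equation
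$$\dot v+R(s)v+P(s)=u,\qquad R=ae^{ks}+1-J+J(1-X)e^{-ks},\qquad P=-gE .$$
On $(0,s_S)$, both $R$ and $P$ are positive. Condition (2) says exactly that $R'<0$ on $[0,s_S]$.

Consider an optimal path. Lemma 3 gives $u\ge0$. Then $w<0$ by (4), so (5) gives $u>0$, and hence $h>0$ everywhere. The path is thus a characteristic with $\mathcal H=0$. If $\varpi$ is the momentum conjugate to $s$, then
$$\varpi v-u(Rv+P)+\tfrac12u^2=0,\qquad\dot u=Ru-\varpi.$$
At any zero of $v$ these equations give $\dot v=u/2>0$. If there were such a zero, $v$ would be negative at all earlier times, which is impossible because $s(-\infty)=0$ and $s\ge0$. So $v>0$. The ratio $\beta=u/v$ then satisfies
$$\dot\beta=\beta(R-\beta/2).\tag{17}$$

We claim that $\beta>2R$ everywhere. Otherwise, since $R$ decreases in time, $2R-\beta$ stays above a positive constant near $-\infty$, and (17) gives $\beta\to0$ there. The energy $v^2/2+\int_0^sP$ has derivative $(\beta-R)v^2$, which is then negative near $-\infty$. This is impossible, because the energy is positive and tends to zero at $-\infty$. Also $\beta\le2R(0)$, since otherwise (17) blows up backwards in time.

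Regard $\beta$ and the optimal velocity $v^*$ as functions of $s$. We have shown that $\beta$ is bounded and $\beta'<0$. For any other path with $v>0$, (17) gives the Weierstrass-type identity
$$\frac{u^2}2-\frac d{dt}\Big[\frac{\beta v^2}2+\int_0^s\Big(\beta P+\frac{\beta'v^{*2}}2\Big)\Big]=\frac{(u-\beta v)^2}2+\frac{|\beta'|}2\,v\,(v-v^*)^2 .$$
The function integrated in $s$ is bounded, by (17). Integrating in time from $A$ to $S$ gives
$$I-V\ge\frac12\int|\beta'(s)|\,v\,\big(v-v^*(s)\big)^2dt.\tag{18}$$
All optimal paths have $v>0$, so (18) proves uniqueness.

Now apply (18) to $s^*+\epsilon\phi$, with $\phi$ smooth and compactly supported. To second order,
$$I''\ge\int|\dot\beta|\Big(\dot\phi-\frac{\ddot s^*}{\dot s^*}\phi\Big)^2dt .$$
By density and Fatou's lemma, this holds for all $\phi\in H^2(\mathbb R)$, that is, for all $H^1$ variations of $h$. Every null vector is therefore a multiple of the time derivative of the path.

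**Small $l>0$.** Call the planar optimal voltage $h^0$, and choose the origin of time so that $\dot h^0(0)>0$.

First, $I''$ at $h^0$ is coercive on $\{\delta h\in H^1:\delta h(0)=0\}$. It is positive on this space by the previous step. It equals $\|\delta u\|_{L^2}^2$ plus a weakly continuous form, because $p\to0$ at $\pm\infty$. Hyperbolicity of $A$ and $S$ gives
$$\|\delta h\|_{H^1}\le C\big(\|\delta u\|_{L^2}+\|\delta z\|_{L^2(-M,M)}\big)$$
for large $M$. A normalized sequence with $I''\to0$ would thus converge to zero weakly and then strongly, which is absurd.

Let $\chi$ be a smooth step function, equal to $0$ for $t\le1$ and to $1$ for $t\ge2$. Write voltages converging to $h_{S_l}$ as $h^0+(h_{S_l}-h_S)\chi+\delta h$. The action and its first two derivatives in $\delta h\in H^1$ are continuous in $(l,\delta h)$. Hence $V_l\le V_0+o(1)$. Moreover, for small $l$, the second variation is positive definite throughout a fixed small ball in $\{\delta h(0)=0\}$.

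Optimal paths for the parameter $l$ are $O(l)$-paths for the system with $l=0$. By Lemma 8(b), they converge to the planar optimal path after time shifts, and their controls converge in $L^2$. If one ended on $\{h=H\}$, Lemma 8(a) would make it cross the local stable manifold of $S_l$, contrary to $(*)$. So they converge to $S_l$, and by Lemma 8(a) the convergence as $l\to0$ is uniform on $\mathbb R$.

On a half-line with endpoint $t$, a path that stays near a hyperbolic equilibrium $z_e$ and converges to it satisfies
$$\|z-z_e\|_{H^1}\le C\big(|z(t)-z_e|+\|u\|_{L^2}\big).$$
Applied at both ends, this shows that $\delta h\to0$ in $H^1$. A further small shift gives $\delta h(0)=0$.

All optimal paths thus lie in the ball where the action is strictly convex. The constraint $h\ge0$ is convex, so the optimal path is unique. The null space of its second variation meets $\{\delta h(0)=0\}$ only at zero, and so has dimension at most one. This proves (H2).

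Finally, along the optimal path $x\le(aX+kH)/(a+kH)<1$ and $y\ge b/(b+lH)$. For small $l$, Lemma 3 applies and gives (H3). ∎

## References

1. L. Zonca, D. Holcman, Modeling bursting in neuronal networks using facilitation-depression and afterhyperpolarization, *Commun. Nonlinear Sci. Numer. Simul.* 94 (2021), 105555; arXiv:2001.11432.
2. M. Tsodyks, H. Markram, The neural code between neocortical pyramidal neurons depends on neurotransmitter release probability, *Proc. Natl. Acad. Sci. USA* 94 (1997).
3. D. Holcman, M. Tsodyks, The emergence of Up and Down states in cortical networks, *PLoS Comput. Biol.* 2 (2006).
4. L. Zonca, D. Holcman, Escape from an attractor generated by recurrent exit, arXiv:2009.06745.
5. L. Zonca, D. Holcman, Exit versus escape in a stochastic dynamical system of neuronal networks explains heterogenous bursting intervals, arXiv:2010.06699.
6. M. Freidlin, A. Wentzell, *Random Perturbations of Dynamical Systems*, Springer, 1998.
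7. A. Bovier, M. Eckhoff, V. Gayrard, M. Klein, Metastability in reversible diffusion processes I, *J. Eur. Math. Soc.* 6 (2004).
8. J. Lee, I. Seo, Non-reversible metastable diffusions with Gibbs invariant measure I: Eyring–Kramers formula, *Probab. Theory Related Fields* 182 (2022).
9. F. Bouchet, J. Reygner, Generalisation of the Eyring–Kramers transition rate formula to irreversible diffusion processes, *Ann. Henri Poincaré* 17 (2016).
10. B. Nectoux, The Eyring–Kramers formula for non-Gibbsian diffusions in a double-well potential, arXiv:2612.22087.
11. Y. Wang, L. Zhu, An Eyring–Kramers law for the hypoelliptic third-order Langevin diffusion, arXiv:2607.20882.
12. R. Maier, D. Stein, A scaling theory of bifurcations in the symmetric weak-noise escape problem, *J. Stat. Phys.* 83 (1996).
13. N. Berglund, B. Gentz, The Eyring–Kramers law for potentials with nonquadratic saddles, *Markov Process. Related Fields* 16 (2010).
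14. Y. Wang, L. Zhu, An Eyring–Kramers formula for singular wells, arXiv:2611.14603.
15. Y. Chen, A. Baule, H. Touchette, W. Just, Weak-noise limit of a piecewise-smooth stochastic differential equation, arXiv:1307.5227.
16. G. Ben Arous, Méthodes de Laplace et de la phase stationnaire sur l'espace de Wiener, *Stochastics* 25 (1988).
17. J.-F. Bony, D. Le Peutrec, L. Michel, Eyring–Kramers law for Fokker–Planck type differential operators, *J. Eur. Math. Soc.*
18. P. Groeneboom, Brownian motion with a parabolic drift and Airy functions, *Probab. Theory Related Fields* 81 (1989).
19. H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.
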